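# Delay Guarantees in Interference-Limited CR Networks: A Near-Linear-Time Approximation Scheme under Slight Slack and Regular Fading Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cognitive radio uplink shared by $N$ secondary users (SUs), one per slot, under an instantaneous interference limit. Arrivals are Poisson, and the fading has a known law and is independent across SUs and i.i.d. over slots. The goal is to minimize a sum of convex costs of the average delays subject to a bound on each delay. The known $O(1/V)$ guarantee for this problem is relative to priority lists, which ignore the current fading. We compare instead with every causal, channel-aware policy that is silent in every $m$th slot and meets the bounds with relative slack $1/V$. If such a policy exists, our randomized algorithm meets all bounds and comes within $C/V$ of the best one, where $C$ is the cost of the bounds themselves. Its running time is near-linear in $N$, times a very large factor that depends only on $V$, $m$ and a modulus of the upper tails of the rates. One modulus serves all Rayleigh networks whose mean SNRs are bounded below. For costs satisfying a doubling condition, the gap improves to a factor $1+1/V$. For strictly feasible instances, we also obtain an $O(1/V)$ gap to the unrestricted causal optimum, with an instance-dependent constant.

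## I. Introduction

An underlay cognitive radio (CR) network reuses licensed spectrum on the condition that the primary user (PU) never receives more than a prescribed amount of interference. This condition ties the rate of each secondary user (SU) to two fading gains. SUs therefore differ widely in the service they can obtain, and they also differ in the delay they can accept.

Ewaisha and Tepedelenlioğlu [1] posed the problem of minimizing a sum of convex delay costs in such an uplink, with an average delay bound for each SU. Their DOIC algorithm adapts the dynamic $c\mu$ rule of Li and Neely [3]. Their main theorem states that it meets the bounds with an optimality gap of $O(1/V)$. The optimum there is over frame-based priority lists in an M/G/1 description of the system. The extended version [2] explains this restriction by the curse of dimensionality. Priority lists cannot exploit multiuser diversity [4], and they can be unstable at loads that a channel-aware scheduler supports (Section V).

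Channel-aware schedulers are known to be delay optimal for symmetric on-off channels [5], order optimal for on-off channels [6], and workload optimal in heavy traffic [7]. The closest result with individual delay constraints is due to Neely and Supittayapornpong [8]. It competes with all causal policies in a model with finite buffers and forced packet drops. Its complexity is exponential in the number of delay-constrained users.

In this paper all $N$ SUs are delay-constrained, no packet is dropped, and the dependence on $N$ is near-linear. We know of no earlier approximation scheme for this problem that is polynomial in $N$. Under the model of Section II, the contributions are:

i) An algorithm that meets every delay bound and is within $C/V$ of all causal policies that skip every $m$th slot and meet the bounds with slack $1/V$. Here $m$ and $V$ are arbitrary, and $C$ does not depend on the traffic or the channels. The multiplier in the running time depends only on $V$, $m$ and a tail modulus (Theorem 1).

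ii) A $(1+1/V)$-approximation against the same policies when the costs satisfy a doubling condition, as linear and quadratic costs do (Theorem 2).

iii) For strictly feasible instances, the $O(1/V)$ bound of [1] with the optimum taken over *all* causal policies. As in [1], its constant depends on the instance (Theorem 3).

We use neither an M/G/1 approximation nor a moment condition on service times. On the other hand, we need the rate distributions and the current channel state of every SU. The multiplier in the running time is a tower of exponentials, so these are complexity results rather than a practical design.

Several ideas are borrowed. Splitting users into three classes by the pigeonhole principle, and cutting random windows out of an optimal schedule, come from the data broadcast scheme of Kenyon, Schabanel and Young [9]. Related schemes exist for pinwheel scheduling [10] and for a constant number of matching queues [11]. We also use forced renewals [8], queue grouping [6], sparse sampling [12], quantile-based scheduling [13], [14] and multiplicative weights [15]. The additional work lies in controlling the delay of each individual SU when rates are random, buffers are unbounded, and only the mean delays of the competing policy are bounded.

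Sections II and III give the model and the problem. Section IV presents the algorithm and the theorems, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Network Model

A base station (BS) serves SUs $1,\dots,N$ on a channel shared with one PU. Time is slotted, and at most one SU transmits per slot.

### A. Channel and Interference Model

In slot $t$, SU $i$ has power gain $\gamma_i(t)$ to the BS and $g_i(t)$ to the PU. These pairs are independent across SUs and i.i.d. over slots. The largest admissible power and the resulting number of packets per slot are
$$P_i(t)=\min\{I_{\rm inst}/g_i(t),P_{\max}\},\qquad R_i(t)=\lfloor B_{\rm w}T_{\rm s}\log(1+P_i(t)\gamma_i(t))\rfloor .$$
A lower power can only lower the rate. We therefore give the scheduled SU the power $P_i(t)$, which enforces the power and interference limits in every slot.

Write $R_i(t)=r_i(U_i(t))$, where the *quantile* $U_i(t)$ is uniform on $(0,1)$ and $r_i$ is nonincreasing and integer-valued. Small quantiles are good channels. Atoms are resolved by randomization.

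**Definition 1.** Given delay bounds $d_i\ge1$, a function $\psi:(0,1)\to(0,1)$ is a *tail modulus* if, for all $i$ and $\nu$,
$$r_i(u/2)\le(1+\nu)\,r_i(u)\qquad\text{whenever } d_i^{-2}\le u\le\psi(\nu).$$

Every instance has a tail modulus, for example $\psi\equiv d_{\max}^{-2}/2$, where $d_{\max}=\max_i d_i$. The modulus affects only the running time. Section V gives families of instances that share one.

### B. Queuing Model

At the start of slot $t$, SU $i$ receives $A_i(t)$ packets. These numbers are Poisson with mean $\lambda_i>0$, independent of each other and of the channels. Buffers are infinite and initially empty. Let $Q_i(t)$ be the backlog after the arrivals and before the transmission. In Little's form, the average delay is
$$\bar W_i=\limsup_{T\to\infty}\frac1{\lambda_iT}\sum_{t=1}^T\mathbb E[Q_i(t)].$$
This counts the transmission slot, so $\bar W_i\ge1$. The convention of [1] differs by half a slot, which can be absorbed into the bounds and costs. Only packet counts enter $\bar W_i$, so the analysis may serve the packets of an SU in any order.

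### C. Transmission Process

A *causal policy* sees all arrivals and quantiles up to and including the current slot. It picks at most one SU, possibly at random, and that SU sends up to $R_i(t)$ packets. The policy is *$m$-silent* if it sends nothing in slots $m,2m,3m,\dots$.

## III. Problem Statement

Let $h_i:[0,\infty)\to[0,\infty)$ be convex and nondecreasing with $h_i(0)=0$, and let $C=\sum_ih_i(d_i)>0$. The problem is
$$\text{minimize }\sum_{i=1}^Nh_i(\bar W_i)\qquad\text{subject to }\bar W_i\le d_i\text{ for all }i, \tag{1}$$
over all causal policies. Its infimum is denoted by $\mathrm{OPT}$.

For integers $V,m\ge2$, a *benchmark* is an $m$-silent causal policy with $\bar W_i\le(1-1/V)d_i$ for all $i$. Let $\mathrm{OPT}(V,m)$ be the infimum of the cost over benchmarks, or $\infty$ if there is none.

We charge unit time for real arithmetic (including $\exp$, $\log$ and rounding), for evaluating $r_i$, $h_i$ or $\psi$, and for drawing a uniform or Poisson variable.

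## IV. Proposed Power Allocation and Scheduling Algorithm

SUs with small delay bounds are scheduled by planning over blocks of bounded length. SUs with large bounds need only suitable average service, which the plan provides. The few SUs in between use reserved slots.

### A. Classifying the SUs

A *constant* is a number that depends only on $V$, $m$ and $\psi$. Powers of two may have negative exponents. Put $\epsilon=1/(5V^2)$ and $\sigma=1/(8m)$, and define in order:

- $K_0$, the number in Lemma 2 below, which depends only on $\sigma$;
- $K_1=\max\{K_0,8/\sigma\}/\epsilon$;
- $M$, the least power of two with $M\ge(2K_1/\sigma)\log(8/\sigma)$;
- $\nu$, by $(1+\nu)^{2\log_2M}=1+\sigma/4$;
- $\eta$, the largest power of two with $M\eta\le\psi(\nu)$.

Since $1/\eta\ge M\ge8K_1/\sigma$, we have
$$9/M\le\sigma/8,\qquad 2K_1\eta\le\sigma/4,\qquad \eta/\epsilon\le\sigma,\qquad 4mK_0\le\epsilon/\eta. \tag{2}$$
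By Definition 1, powers of two $u\le u'\le M^2u$ in $[d_i^{-2},M\eta]$ satisfy
$$r_i(u)\le(1+\sigma/4)\,r_i(u'). \tag{3}$$

**Definition 2.** Let $d_i\ge1/\eta$. SU $i$ is *light* if some power of two $u\in[1/d_i,\eta]$ has $u\,r_i(u)\ge\lambda_i$. In that case $\ell_i$ is the least such $u$, we put $\rho_i=r_i(M\ell_i)$, and the *mass* of the SU is $\mu_i=\min\{\lambda_i,\ell_i\}$. Otherwise SU $i$ is *heavy*, its mass is $\mu_i=\eta$, and we put $\tilde R_i(t)=\min\{R_i(t),2\lambda_i/\eta\}$.

Light SUs will send batches of at most $\rho_i$ packets. By (3), $\rho_i\ge\lambda_i/(2\ell_i)>0$. For $0<\phi\le1$, let
$$\beta(\phi)=\sum_{n\ge1}(1-n\phi)^+ .$$
This is the linear interpolation of the convex function $(1/\phi-1)/2$ at the points $\phi=1/k$. For a light SU define
$$\chi_i(z)=\min\{x\in[\lambda_i/\rho_i,\lambda_i]:\ \beta(x/\lambda_i)\le\lambda_iz\}.$$
This is the fraction of slots we allot for a delay target $z$. Explicitly, $\chi_i(z)/\lambda_i$ is the linear interpolation of $1/k$ between integers, evaluated at $k=\min\{\rho_i,1+2\lambda_iz\}$. Thus $\chi_i$ is convex and nonincreasing, and $\chi_i(z)\le\max\{2\ell_i,1/(2z)\}$. It follows that
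$$\chi_i(z)\le\mu_i/\epsilon\qquad\text{for }z\ge\epsilon d_i. \tag{4}$$

**Lemma 1.** *Let a causal policy have finite delays $w_i$. Take horizons $T\to\infty$, multiples of $m$, along which the expected fraction of slots in which SU $i$ sends a packet converges to some $x_i$, for every $i$. Then $\sum_ix_i\le1$, and the following hold for each $i$ with $w_i\le d_i$.*

*(a) If $H\ge d_i$, then $r_i(1/(2H))\ge\lambda_i/2$ and $x_i\ge\min\{\lambda_i,1\}/(3H)$.*

*(b) If $i$ is light, then $\mu_i\le8x_i$ and $\chi_i(w_i)\le(1+\sigma/2)x_i$.*

*(c) If $i$ is heavy, then $\lambda_i\ge x_i\ge\eta/4$. The sum of $\tilde R_i(t)$ over the slots $t\le T$ in which $i$ sends has mean at least $(1-\sigma/8)\lambda_iT-o(T)$.*

*Proof.* See Appendix A. ∎

For an integer $H$ define
$$\theta=\frac1{8mH},\quad L=\frac{12H}{\epsilon\theta^2},\quad J=\frac{4mL}{\epsilon},\quad B_j=2^j\,\frac{48mH^2}{\theta},\quad F=JB_J,\quad \Psi(H)=\frac{3F}{\epsilon\sigma\eta^2}.$$
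Let $H_0=1/\eta$ and $H_{k+1}=\Psi(H_k)$. If (1) is feasible, the total mass is at most $8$ by Lemma 1. Hence, for some $k\le8/\eta$, the SUs with $d_i\in(H_k,H_{k+1}]$ have total mass below $\eta$. Fix the first such $k$ and put $H=H_k$. All quantities in the last display are then bounded by constants.

The SUs fall into three classes:

- The *urgent* SUs, $\mathcal U$, have $d_i\le H$.
- The *middle* SUs have $H<d_i\le\Psi(H)$. They are all light.
- The *patient* SUs have $d_i>\Psi(H)$. The light ones form $\mathcal L$ and the heavy ones form $\mathcal H$.

Put $\kappa_i=\lceil\lambda_i/2\rceil$ for $i\in\mathcal U$. By Lemma 1, feasibility implies
$$\sum_i\mu_i\le8,\qquad \lambda_i\ge\frac\eta4\ \ (i\in\mathcal H),\qquad \sum_{i\in\mathcal U}\min\{\lambda_i,1\}\le3H,\qquad r_i\Big(\frac1{2H}\Big)\ge\kappa_i\ \ (i\in\mathcal U). \tag{5}$$
Under (5), $|\mathcal H|\le8/\eta$ and $\sum_{\mathcal U}\lambda_i/\kappa_i\le6H$, and at most $3H$ urgent SUs have $\lambda_i>1$. The total number of urgent SUs is not bounded.

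### B. Frame-Based Policy

A *frame* has $F$ slots. It consists of $B_J/B_j$ *blocks* of length $B_j$ for each $j=1,\dots,J$, in a fixed order. For $k=1,\dots,4$, a slot $t\equiv km\pmod{4m}$ has *type $k$*. Each type has density $2\sigma$. The policy has three parts.

**1) Block rules.** Each urgent SU has a first-come-first-served *block buffer* that holds only packets of the current block. In every slot not of type 1 or 2, a *block rule* serves a nonempty block buffer, serves a heavy SU, or *releases* the slot.

The rule may randomize. It observes only the urgent arrivals of the block and, in the slots it controls, the quantiles of the heavy SUs and of the urgent SUs that have had an arrival in the block. A *plan* $\pi=(\pi_1,\dots,\pi_J)$ gives one rule per block length. Different blocks use independent randomness.

**2) The overflow stack.** At the end of a block, the $Z_i$ packets left in block buffer $i$ are cut into *parcels* of $\kappa_i$ packets, starting from the youngest. The last parcel may be smaller. All parcels are pushed on one stack, with a parcel placed higher if its youngest packet is more recent. In a type-1 slot, the top parcel is sent if its owner has quantile at most $1/(2H)$. It fits in the slot by (5).

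**3) The batch rule.** This rule serves a set $\mathcal S$ of light SUs, with targets $z_i\ge\epsilon d_i$, in a set of *offered* slots. Put $\phi_i=\chi_i(z_i)/\lambda_i$ and $a=\sum_{\mathcal S}\chi_i(z_i)$.

SU $i$ draws an offset $\omega_i$ uniformly from $[0,1)$. Its $n$th packet closes a batch if $\lfloor n\phi_i+\omega_i\rfloor>\lfloor(n-1)\phi_i+\omega_i\rfloor$. A batch therefore has at most $\lceil1/\phi_i\rceil\le\rho_i$ packets.

SUs with the same $\ell_i=\ell$ are packed greedily into groups with $\sum\chi_i(z_i)\le K_1\ell$. Such a group has *share* $s=K_1\ell/(a+\sigma/2)$ and keeps its closed batches in one first-come-first-served queue. A dummy group with a simulated quantile brings the total share to one.

In an offered slot, each group computes the key $-s^{-1}\log(1-U)$. Here $U$ is the quantile of the owner of its first batch, or of a fixed member if its queue is empty. The group with the smallest key gets a *grant* if that key is at most $\log(8/\sigma)$. It then sends its first batch, if it has one.

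The policy runs two copies of this rule. The middle SUs have targets $\epsilon d_i$ and are offered the type-2 slots. The SUs in $\mathcal L$ have targets $z_i$, chosen below, and are offered the released slots.

**Lemma 2.** *Suppose the offered set is independent of the arrivals, channels and offsets of $\mathcal S$. Suppose also that its patterns in consecutive periods of $F'$ slots are i.i.d., with mean density at least $a+\sigma$. Then the batch rule is well defined, and for a number $K_0$ depending only on $\sigma$,*
$$\bar W_i\le z_i+K_0F'+\epsilon d_i\qquad(i\in\mathcal S).$$

*Proof.* See Appendix B. ∎

### C. Satisfying Delay Constraints

We record four statistics of a block:

- $G_i$ is the total *charge* of the packets of urgent SU $i$. A packet is charged the number of slots it spends in the block buffer, multiplied by $1+L$ if it is left over.
- $Z=\sum_{\mathcal U}Z_i/\kappa_i$ measures the leftover work.
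- $D$ is the number of released slots.
- $S_i$ is the sum of $\tilde R_i(t)$ over the slots given to heavy SU $i$.

For a statistic $X$, its mean per slot under a plan is $\langle X\rangle=J^{-1}\sum_{j=1}^J\mathbb E_{\pi_j}[X]/B_j$. Given a budget $\Phi\in[0,C]$, a plan $\pi$ and targets $z_i\in[\epsilon d_i,(1-1/V)d_i]$, define the *excesses*
$$e_0=\frac{\sum_ih_i(z_i)-\Phi}{C},\qquad e_Z=\langle Z\rangle-\frac\theta{8J},\qquad e_D=\sum_{i\in\mathcal L}\chi_i(z_i)+\frac{3\sigma}2-\langle D\rangle,$$
$$e_i=\frac{\langle G_i\rangle}{\lambda_id_i}-\frac{z_i}{d_i}-\epsilon\quad(i\in\mathcal U),\qquad e_i=1+\frac{3\sigma}2-\frac{\langle S_i\rangle}{\lambda_i}\quad(i\in\mathcal H).$$
They are affine under mixing of plans and convex in $z$. By (4) and (5), there is a constant $\Omega$ with $|e_l|\le\Omega-1$ for all $l$.

Put $\xi=\theta/(8J)$, which is less than both $\epsilon$ and $\sigma/2$. We say that $z$ is *on the grid* if each $z_i$ is a multiple of $\epsilon d_i$. The next two lemmas show that small excesses are sufficient for the delay bounds, and that they are attainable.

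**Lemma 3.** *If (5) holds and all excesses of $(\pi,z)$ are at most $\xi$, then the frame-based policy has $\bar W_i\le z_i+3\epsilon d_i$ for every SU.*

**Lemma 4.** *Let a benchmark have delays $w$, let $z$ be $w$ rounded up to the grid, and let $\Phi\ge\sum_ih_i(z_i)$. For every $\delta>0$, some plan $\pi$ makes all excesses of $(\pi,z)$ at most $\delta$.*

*Proofs.* See Appendices C and D. ∎

### D. Algorithm

**Lemma 5.** *Assume (5). There is a constant $f$ such that the following hold for every probability vector $y$ on the excesses.*

*(a) In time $fN$ one can specify a pair $(\pi,z)$ whose value of $y\cdot e$ is within $\xi/4$ of the infimum over all plans and grid vectors. Each decision of $\pi$ takes expected time at most $f$.*

*(b) In expected time $fN\log(2N/\zeta')$ one can estimate all excesses of this pair to within $\xi/4$, with failure probability at most $\zeta'$.*

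*Proof.* See Appendix E. ∎

The following algorithm is run once, before transmission starts. It takes a failure probability $\zeta\in(0,1)$ and uses $\alpha=\xi/(4\Omega^2)$ and $K=\lceil32\Omega^2\xi^{-2}\log(N+3)\rceil$.

**Block Planning Algorithm:**

1. Classify the SUs. Report failure if the total mass exceeds $8$ or another condition in (5) fails.
2. For each $\Phi\in\{\epsilon C,2\epsilon C,\dots,C\}$, set the virtual queue vector $Y$ to zero and repeat for $k=1,\dots,K$:
   - Take $y_l\propto\exp(\alpha Y_l)$ and obtain $(\pi^k,z^k)$ from Lemma 5(a).
   - Obtain estimates $\hat e^k$ from Lemma 5(b) with $\zeta'=\epsilon\zeta/K$, and add $\hat e^k$ to $Y$.
3. Select the least $\Phi$ whose final $Y$ has $\max_lY_l\le3\xi K/4$. Report failure if there is none.
4. Let $z$ be the average of the $z^k$ of that run. Let $\pi$ follow $\pi^k$, with $k$ drawn uniformly and afresh in each block. Output the frame-based policy for $(\pi,z)$ and the numbers $\hat w_i=z_i+3\epsilon d_i$.

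Below, probabilities refer to this offline computation, and $\bar W_i$ is the delay of the policy it outputs.

**Theorem 1.** *Let $V,m\ge2$ and let $\psi$ be a tail modulus. With probability at least $1-\zeta$, both of the following hold.*

*(a) Any output satisfies $\bar W_i\le\hat w_i\le d_i$ for all $i$.*

*(b) If a benchmark exists, the algorithm does produce an output, and*
$$\sum_{i=1}^Nh_i(\bar W_i)\le\sum_{i=1}^Nh_i(\hat w_i)\le\mathrm{OPT}(V,m)+\frac CV .$$

*The expected running time is at most $fN\log^2(2Nd_{\max}/\zeta)$, and the policy uses $O(N)+f$ expected operations per slot. Here $f$ depends only on $V$, $m$ and $\psi$.*

*Proof.* See Appendix F. ∎

The factor $f$ has no further dependence on the load, the arrival rates or the number of rate levels. The theorem also approximates the delay region coordinate by coordinate. If some $m$-silent policy achieves a given vector $w$, then the choice $d=w/(1-1/V)$ achieves $w$ to within that factor for all SUs at once.

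When the bounds $d_i$ are loose, $C$ can be much larger than the optimum. The next theorem removes this dependence.

**Theorem 2.** *In the setting of Theorem 1, suppose that a benchmark exists and that $h_i(2z)\le2^ph_i(z)$ for all $i$ and $z$. With probability at least $1-\zeta$, one can compute a policy with $\bar W_i\le d_i$ for all $i$ and*
$$\sum_ih_i(\bar W_i)\le(1+1/V)\,\mathrm{OPT}(V,m).$$
*The expected time is at most $f'N\log^3(2Nd_{\max}/\zeta)$, where $f'$ depends only on $V$, $m$, $\psi$ and $p$.*

*Proof.* See Appendix G. ∎

Finally, for a fixed instance the restrictions on the benchmark cost only $O(1/V)$.

**Theorem 3.** *Suppose some causal policy has $\bar W_i<d_i$ for all $i$. There are $C'$ and $V_0$, depending on the instance, such that the following holds for $V\ge V_0$ and $m=2^V$. With probability at least $1-\zeta$, the algorithm outputs a policy with $\bar W_i\le d_i$ for all $i$ and*
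$$\sum_ih_i(\bar W_i)\le\mathrm{OPT}+C'/V.$$

*Proof.* See Appendix H. ∎

Because $C'$ depends on the instance, Theorem 3 does not give a uniform running time for a prescribed gap to $\mathrm{OPT}$.

## V. Examples

**Priority lists can be unstable.** Let $N=2$ and $\lambda_1=\lambda_2=1.1$, and let each rate be $1$ or $3$ with equal probability. A scheduler that ignores the current rates carries at most $2$ packets per slot, so its total delay is infinite. This includes every sequence of priority lists. Picking the better channel, with fair tie-breaking, offers each SU $1.25$ packets per slot, or $1.125$ if every tenth slot is skipped. Hence Theorem 1 applies with $m=10$ and sufficiently large finite bounds.

**Finite rate tables.** If each SU attains its own largest rate with probability at least $p_0$, then $\psi\equiv p_0/2$ is a tail modulus.

**Rayleigh fading.** Let $\gamma_i$ and $g_i$ be independent exponentials with means $\bar\gamma_i$ and $\bar g_i$, as in the simulations of [1]. Suppose that $B_{\rm w}T_{\rm s}\ge1$, $P_{\max}\bar\gamma_i\ge s_0$ and $I_{\rm inst}\bar\gamma_i/\bar g_i\ge s_0$ for some $s_0>0$. Then there is a tail modulus that depends only on $s_0$.

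To see this, put $b=\bar g_i/(I_{\rm inst}\bar\gamma_i)$, $b'=1/(P_{\max}\bar\gamma_i)$ and $\varphi(s)=e^{-b's}/(1+bs)$. With $X$ a standard exponential,
$$\varphi(s)\le\Pr(P_i\gamma_i>s)=\mathbb E\,e^{-s\max\{bX,b'\}}\le\varphi(s/2).$$
If $\varphi(s)\le1/4$, then $e^{-b's}\le1/2$ or $bs\ge1$. In both cases $\varphi(3s)\le\varphi(s)/2$. So the SNR $s(u)$ exceeded with probability $u\le1/4$ satisfies $s(u/2)\le6s(u)$.

Also, $\varphi(s)\ge e^{-2s/s_0}$ gives $s(u)\ge(s_0/2)\log(1/u)$. Thus $x=\log(1+s(u))$ tends to infinity uniformly as $u\to0$, and $r_i(u/2)/r_i(u)\le(x+\log6)/(x-1)\to1$.

## VI. Conclusion

For the uplink of [1], individual delay guarantees and near-optimal cost can be obtained against channel-aware causal policies in time near-linear in the number of SUs. The uniform statement needs a common tail modulus, and it compares with policies that spare one slot in $m$ and have a small slack in their delay bounds. For strictly feasible instances we removed the latter restrictions at the price of an instance-dependent constant. Whether they can be removed uniformly, and whether the dependence on the modulus is necessary, are not settled here.

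## Appendix A: Proof of Lemma 1

Clearly $\sum_ix_i\le1$ and $x_i\le\lambda_i$. The sequence $\mathbb EQ_i(t)$ has bounded averages and grows by at most $\lambda_i$ per slot. Hence $\mathbb EQ_i(T)=O(\sqrt T)$, and SU $i$ has throughput $\lambda_i$. All fractions of packets below are long-run ratios of expectations.

Let $q(v)$ be the fraction of the packets of SU $i$ sent in slots with $U_i\le v$. Since $U_i(t)$ is independent of $Q_i(t)$,
$$q(v)\le vw_i. \tag{6}$$
The remaining packets are sent at most $r_i(v)$ at a time, so
$$x_i\,r_i(v)\ge(1-q(v))\lambda_i. \tag{7}$$

Next count the pairs of packets that are ever in buffer $i$ together. If $Q^-$ is the backlog before the arrivals of slot $t$, that slot creates $A_i(t)Q^-+\binom{A_i(t)}2$ pairs. This has mean at most $\lambda_i\mathbb EQ_i(t)$. A transmission of $k$ packets contains $\binom k2$ such pairs. Averaged over packets, $\beta(1/k)=(k-1)/2$ therefore has mean at most $\lambda_iw_i$, while $1/k$ has mean $x_i/\lambda_i$. Jensen's inequality gives
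$$\beta(x_i/\lambda_i)\le\lambda_iw_i,\qquad x_i\ge\frac{\lambda_i}{1+2\lambda_iw_i}. \tag{8}$$
Part (a) follows from (8), and from (6) and (7) with $v=1/(2H)$.

Now let $d_i\ge1/\eta\ge M$. For $d_i^{-2}\le v\le\eta$, Definition 1 and $\nu\le1/3$ give
$$\int_{d_i^{-2}}^vr_i(u)\,du\le v\,r_i(v)\sum_{j\ge1}\Big(\frac{1+\nu}2\Big)^j\le2v\,r_i(v).$$
Together with (6) at $d_i^{-2}$, this yields $q(v)\le1/M+2vr_i(v)/\lambda_i$.

Call a power of two $u\in[1/d_i,\eta]$ *deficient* if $ur_i(u)<\lambda_i$. For such $u$ and a power of two $v\in[u/M,u]$, (3) gives
$$r_i(v)\le2\lambda_i/u,\qquad q(v)\le1/M+4v/u. \tag{9}$$
Taking $v=u/16$ in (9) and (7) shows that $x_i\ge u/4$.

If $i$ is heavy, then $\eta$ is deficient, so $x_i\ge\eta/4$. By (9) with $v=\eta/M$, all but a fraction $5/M\le\sigma/8$ of its packets are sent in slots with $R_i=\tilde R_i$. This proves (c).

Let $i$ be light. If $\ell_i\ge2/d_i$, then $\ell_i/2$ is deficient, so $x_i\ge\ell_i/8$ and $q(\ell_i/M)\le9/M$. If $\ell_i<2/d_i$, then (8) gives $x_i\ge\min\{\lambda_i,1/d_i\}/3\ge\mu_i/6$, and (6) gives $q(\ell_i/M)\le2/M$. In both cases $\mu_i\le8x_i$. By (2), (3) and (7),
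$$\frac{\lambda_i}{\rho_i}\le\frac{1+\sigma/4}{1-\sigma/8}\,x_i\le(1+\sigma/2)x_i .$$
Finally, (8) implies $\chi_i(w_i)\le\max\{x_i,\lambda_i/\rho_i\}$, which proves (b). ∎

## Appendix B: Proof of Lemma 2

Here and below we use the Poisson identity
$$\mathbb E[A\,X(A)]=\lambda\,\mathbb E[X(A+1)]\qquad\text{for }A\sim\text{Poisson}(\lambda). \tag{10}$$

*Shares.* By (4), $\chi_i(z_i)\le\ell_i/\epsilon\le(\sigma/8)K_1\ell_i$. So for each $\ell$, all groups but one are filled to at least a fraction $1-\sigma/8$. The values of $\ell$ are powers of two not exceeding $\eta$, and $a+\sigma\le1$. Summing over groups gives
$$\sum K_1\ell\le(1+\sigma/4)a+2K_1\eta\le a+\sigma/2 .$$
The shares of the real groups thus sum to at most one.

*Grants.* A granted group has $U\le s\log(8/\sigma)\le M\ell$, so its first batch fits in the slot.

Condition on all arrivals, all offsets, the offered set and the earlier quantiles. The keys are then independent exponentials whose rates are the shares. Their minimum is a standard exponential, independent of the winner. Hence a group gets a grant with probability $s(1-\sigma/8)$ in each offered slot, independently of everything conditioned on.

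Fix a group and put $c=K_1\ell$. Its mean number of grants per slot is at least
$$(a+\sigma)\,s\,(1-\sigma/8)\ge(1+\sigma/4)c .$$

*Waiting for a batch to close.* None of $n$ given consecutive packets closes a batch with probability $(1-n\phi_i)^+$. A packet therefore waits for $\beta(\phi_i)$ further arrivals on average. This takes at most $\beta(\phi_i)/\lambda_i+1\le z_i+1$ slots on average.

*Waiting in the group queue.* Cut time into cells of $\Delta$ slots, where $\Delta$ is the least multiple of $F'$ with $c\Delta\ge1$. Consider a batch of SU $i$ closed in cell $0$. Suppose it is unsent at the end of cell $n\ge1$, and that the group's busy period began in cell $-j$. Then the grants in the $k=j+n$ cells $-j+1,\dots,n$ are fewer than the batches closed in cells $-j,\dots,0$.

In this count, bound the batches of SU $i$ by one plus $\phi_i$ times its arrivals. This bound does not involve $\omega_i$, and each packet closes a batch with probability $\phi_i$. By (10), averaging over the batches of SU $i$ thus amounts to adding one arrival.

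For another SU $i'$ with $A$ arrivals, the number of batches is $\phi_{i'}A$ rounded at random to a neighboring integer, with the mean preserved. This is below Binomial$(A,\phi_{i'})$ in convex order. So the batch count is at most $2+X$, where
$$\mathbb Ee^{vX}\le\exp\{c\Delta k(e^v-1)\}\qquad(v\ge0).$$

By the Hoeffding and Chernoff bounds, each of the following fails with probability at most $e^{-c'k}$, where $c'>0$ depends only on $\sigma$:

- The $k$ cells contain at least $(1-\sigma/32)(a+\sigma)\Delta k$ offered slots.
- Given this, they contain at least $(1+\sigma/6)c\Delta k$ grants.
- $X\le(1+\sigma/12)c\Delta k$.

For $n\ge24/\sigma$, these three events exclude a shortage of grants. Summing over $j$ and $n$, the mean stay of a batch in the group queue is at most $c''\Delta$, with $c''$ depending only on $\sigma$.

Batches close at rate $\lambda_i\phi_i$ and have at most $2/\phi_i$ packets. This stage therefore adds at most $2c''\Delta$ to $\bar W_i$. Put $K_0=2c''+1$. Since $\Delta\le F'+1/(K_1\ell_i)$ and $1/\ell_i\le d_i$, we obtain $\bar W_i\le z_i+K_0\Delta\le z_i+K_0F'+\epsilon d_i$. ∎

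## Appendix C: Proof of Lemma 3

*Middle SUs.* By (4) and (2), $a\le\eta/\epsilon\le\sigma$. The type-2 slots have density $2\sigma$. Lemma 2 with $F'=4m$ gives $\bar W_i\le2\epsilon d_i+4mK_0\le3\epsilon d_i$.

*Light patient SUs.* The released slots are i.i.d. over frames and independent of these SUs. Since $e_D\le\sigma/2$, Lemma 2 applies with $F'=F$. As $K_0F\le\epsilon\Psi(H)$, it gives $\bar W_i\le z_i+2\epsilon d_i$.

*Heavy SUs.* Let $q_n$ be the backlog just before frame $n$. Let $A$ and $S$ be the arrivals and the total of $S_i$ in that frame. Both are independent of $q_n$, and $q_{n+1}\le(q_n-S)^++A$. Hence
$$q_{n+1}^2\le q_n^2+S^2+A^2-2q_n(S-A).$$
From $e_i\le\sigma/2$ we get $\mathbb E[S-A]\ge\sigma\lambda_iF$. From $S\le2\lambda_iF/\eta$ and $\lambda_i\ge\eta/4$ we get $\mathbb E[S^2+A^2]\le5(\lambda_iF/\eta)^2$. Telescoping bounds the average of $\mathbb Eq_n$ by $5\lambda_iF/(2\sigma\eta^2)$. Within a frame the backlog is at most $q_n+A$, so $\bar W_i\le3F/(\sigma\eta^2)\le\epsilon d_i$.

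*Urgent SUs.* A block leaves at most $3H+Z$ parcels, because rounding up is needed only when $\kappa_i>1$. From $e_Z\le\xi$ we get $\mathbb E_{\pi_j}Z\le\theta B_j/4$ for every $j$. A block of length $B$ therefore leaves at most $\theta B/2$ parcels on average.

Condition on a finished block, and consider one of its parcels at depth $n$ from the top. Divide the later slots into rounds of $4m$ slots. Let $\tau$ be the number of slots until the end of the round in which this parcel is sent. Until then, each round removes a parcel with probability $1/(2H)=4m\theta$.

A later block adds parcels above ours only if it ends before $\tau$. That event is determined by earlier blocks and type-1 quantiles, so it is independent of the leftovers of that block. The blocks ending before $\tau$ have total length at most $\tau$. Wald's identity, applied to $\tau$ truncated at a multiple of $4m$, gives $\theta\mathbb E\tau\le n+(\theta/2)\mathbb E\tau$. Removing the truncation yields $\mathbb E\tau\le2n/\theta$.

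Now take a packet that arrived in the $k$th last slot of its block. If it is left over, its parcel has depth at most
$$n_k=3H+\sum_{i'\in\mathcal U}A_{i'}[k]/\kappa_{i'},$$
where $A_{i'}[k]$ counts arrivals in the last $k$ slots. Its expected time on the stack is then at most
$$Lk+\frac2\theta\Big(n_k-\frac{\theta Lk}2\Big)^+ .$$
The first term is included in its charge. We add the second term for every packet, whether left over or not.

By (10), the average of the second term is computed with one arrival added. Then $n_k$ has mean at most $10Hk\le\theta Lk/4$ and variance at most $6Hk$. For $b>\mathbb EX$ we have $\mathbb E(X-b)^+\le\operatorname{Var}(X)/(4(b-\mathbb EX))$. So the second term has mean at most $12H/(\theta^2L)=\epsilon$. Therefore
$$\bar W_i\le\langle G_i\rangle/\lambda_i+\epsilon\le z_i+3\epsilon d_i .\qquad∎$$

## Appendix D: Proof of Lemma 4

Take $T$ from the sequence in Lemma 1. The rule for blocks of length $B$ draws $s$ uniformly from $\{0,m,\dots,T-B\}$ and privately simulates the first $s$ slots of the benchmark. It continues this simulation during the block. It feeds in the real urgent arrivals and, in slots that are not multiples of $m$, the quantiles it may observe. All other inputs are simulated. The simulated run has the law of the benchmark.

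In slots that are not multiples of $m$, the rule copies the benchmark whenever the latter serves a heavy SU or an urgent SU with a nonempty block buffer. Otherwise it releases the slot. It also releases all type-3 slots.

In a type-4 slot, the rule runs a fresh simulation up to a uniform time in $[1,T]$, using the real quantiles of the heavy SUs in the last simulated slot. If that slot goes to a heavy SU, the rule serves the same SU. Otherwise it releases the slot.

There are $T/m-O(1)$ windows $(s,s+B]$. Each slot lies in at most $B/m$ of them, with equality for all but $O(B)$ slots. Lemma 1 therefore gives, up to terms that vanish as $T\to\infty$,
$$\langle D\rangle\ge\sum_{\mathcal L}x_i+2\sigma\ge\sum_{\mathcal L}\chi_i(z_i)+\frac{3\sigma}2,\qquad \langle S_i\rangle\ge(1+2\sigma)\Big(1-\frac\sigma8\Big)\lambda_i\ge\Big(1+\frac{3\sigma}2\Big)\lambda_i .$$

Regard the benchmark as first-come-first-served. A block buffer starts empty and receives the same arrivals and service opportunities, so its packets are also present in the benchmark's buffer. Hence $\mathbb EZ_i\le m\lambda_iw_i+o(1)$, and
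$$\langle Z\rangle\le\frac1J\sum_{j=1}^J\frac{6mH^2}{B_j}+o(1)\le\frac\theta{8J}+o(1).$$

Consider an urgent packet that spends $W$ of the first $T$ slots in the benchmark's buffer. In any window it spends at most $\min\{W,B\}$ slots in the block buffer, and it is left over in at most $\min\{W,B\}$ windows. Its charges over all windows thus total at most $(B/m)W+L\min\{W,B\}^2$. Because the block lengths double,
$$\sum_j\frac{\min\{W,B_j\}^2}{B_j}\le\sum_{B_j\le W}B_j+\sum_{B_j>W}\frac{W^2}{B_j}\le4W. \tag{11}$$
This is why several block lengths are used: no second moment of $W$ is needed. Summing over packets gives
$$\langle G_i\rangle\le(1+4mL/J)\lambda_iw_i+o(1)=(1+\epsilon)\lambda_iw_i+o(1).$$
Since also $e_0\le0$, all excesses are at most $o(1)$. ∎

## Appendix E: Proof of Lemma 5

*(a)* The quantity $y\cdot e$ separates into terms that each depend on one $z_i$ or one $\pi_j$. Each $z_i$ is optimized by trying at most $1/\epsilon$ values. For each block length $B$, it remains to minimize $\mathbb EX$ to within $\xi/4$, where
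$$X=\sum_{i\in\mathcal U}\frac{y_iG_i}{\lambda_id_i}+y_ZZ-y_DD-\sum_{i\in\mathcal H}\frac{y_iS_i}{\lambda_i}.$$
An SU with tiny $\lambda_i$ makes $X$ huge with tiny probability, so we first change the measure.

*Change of measure.* Let $A_i$ be the number of arrivals of urgent SU $i$ in the block. Take a probability vector with $q_0\propto1$ and $q_i\propto y_i+\lambda_i/\kappa_i$ for $i\in\mathcal U$. Its normalizing sum is at most $2+6H$. Put
$$\Lambda=q_0+\sum_{i\in\mathcal U}\frac{q_iA_i}{\lambda_iB}.$$
Since $G_i\le(1+L)BA_i$ and $Z_i\le A_i$, we have $|X/\Lambda|\le\Omega'$ for a constant $\Omega'$.

Let $\tilde{\mathbb E}$ denote expectation under the input law with density $\Lambda$. Every rule satisfies $\mathbb EX=\tilde{\mathbb E}[X/\Lambda]$. By (10), the new law adds at most one packet: with probability $q_i$, SU $i$ receives it in a uniform slot.

This law can also be sampled slot by slot. Let $\Lambda_t$ be the conditional mean of $\Lambda$, under the original law, given the first $t$ slots. Then
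$$\frac{\Lambda_t}{\Lambda_{t-1}}=1-\sum_ip_i+\sum_ip_i\frac{A_i(t)}{\lambda_i},\qquad p_i=\frac{q_i}{B\Lambda_{t-1}}.$$
Here $\sum_ip_i\le1$ because $\Lambda_{t-1}\ge1/B$. So slot $t$ has ordinary inputs, plus one packet for SU $i$ with probability $p_i$.

*Bounding the number of actions.* By (5), the mean number of urgent SUs with an arrival in the block is at most $3HB+1$ under the new law. Allow service only to the first $n^*$ of them. This raises the optimum by at most $2\Omega'(3HB+1)/n^*$, which is at most $\xi/8$ for a constant $n^*$. We now have a decision problem with horizon $B$, terminal cost bounded by $\Omega'$, and at most $n_a=n^*+8/\eta+1$ actions.

*Sparse sampling.* We use the method of [12]. At a given history, estimate the optimal cost-to-go of each action by averaging recursive estimates at $n$ sampled successors. The estimate for a history is the minimum over its actions. In the last slot the costs are computed exactly.

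Let $\delta_t$ be the supremum, over histories at slot $t$, of the expected maximum error over actions. Then $\delta_B=0$ and $\delta_t\le n_a(\Omega'/\sqrt n+\delta_{t+1})$. Hence $\delta_t\le Bn_a^B\Omega'/\sqrt n$. Choosing the action with the least estimate in each slot loses at most $2\sum_t\delta_t$ in total. This is at most $\xi/8$ for a constant $n$.

*Running time.* The sampling tree has constant size. The at most $3H$ urgent SUs with $\lambda_i>1$ are sampled directly. The others have total rate at most $3H$ and are sampled as one Poisson stream. The owners of these packets, and of the added packet, are drawn in constant time from alias tables built in time $O(N)$. Quantiles are drawn only for heavy SUs and for SUs with an arrival. So one decision, or one simulated block, takes constant expected time.

*(b)* Let $\mathbb E^{+i}$ denote expectation with one packet of SU $i$ added in a uniform slot. Both $G_i$ and $Z_i$ vanish when $A_i=0$, so (10) gives
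$$\frac{\mathbb EG_i}{\lambda_iB}=\mathbb E^{+i}\Big[\frac{G_i}{A_i}\Big],\qquad \frac{\mathbb EZ_i}{\lambda_iB}=\mathbb E^{+i}\Big[\frac{Z_i}{A_i}\Big].$$
The variables $G_i/A_i$, $Z_i/A_i$, $D$ and $S_i/\lambda_i$ are bounded by constants. Each excess is a known number plus a combination of their means, with coefficients of bounded total size. There are $O(JN)$ such means. By Hoeffding's inequality and a union bound, a constant times $\log(2N/\zeta')$ simulated blocks suffice for each. ∎

## Appendix F: Proof of Theorem 1

With probability at least $1-\zeta$, all estimates are accurate to $\xi/4$. Assume this event.

*(a)* In a selected run, each true excess has average at most $\xi$ over the $K$ iterations. By convexity, the output pair has all excesses at most $\xi$. Lemma 3 gives $\bar W_i\le\hat w_i$. Also $\hat w_i\le d_i$, because $3\epsilon\le1/V$.

*(b)* Take any benchmark, with delays $w$. By Lemma 1, Step 1 does not fail. Let $z^*$ be $w$ rounded up to the grid, and let $\Phi^*$ be the least budget in Step 2 with $\Phi^*\ge\sum_ih_i(z_i^*)$. In the run for $\Phi^*$, Lemmas 4 and 5 give $y\cdot\hat e^k\le\xi/2$ in every iteration.

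Use the Lyapunov function $\log\sum_l\exp(\alpha Y_l)$, which starts at no more than $\log(N+3)$. By Hoeffding's lemma, its drift in iteration $k$ is at most $\alpha\,y\cdot\hat e^k+\alpha^2\Omega^2/2$. At the end of the run,
$$\frac{\max_lY_l}{K}\le\frac\xi2+\frac{\alpha\Omega^2}2+\frac{\log(N+3)}{\alpha K}\le\frac{3\xi}4 .$$
So the selected budget is at most $\Phi^*$. Since $e_0\le\epsilon$ for the output,
$$\sum_ih_i(z_i)\le\Phi^*+\epsilon C\le\sum_ih_i(z_i^*)+2\epsilon C .$$

For $x\le(1-1/V)d_i$ and $0\le s\le1/V$, we have $x+sd_i\le(1-sV)x+sVd_i$. Convexity gives $h_i(x+sd_i)\le h_i(x)+sVh_i(d_i)$. Apply this to $z_i^*\le w_i+\epsilon d_i$ and to $\hat w_i=z_i+3\epsilon d_i$. The result is
$$\sum_ih_i(\hat w_i)\le\sum_ih_i(w_i)+(4V+2)\epsilon C\le\sum_ih_i(w_i)+\frac CV .$$
Taking the infimum over benchmarks proves (b).

Classification and grouping take a constant times $N\log(2Nd_{\max})$ operations. Step 2 calls Lemma 5 a total of $K/\epsilon$ times, which gives the stated running time. Online, the batch rule takes $O(N)$ expected operations per slot. The block rule and the stack take a constant expected number. ∎

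## Appendix G: Proof of Theorem 2

We replace $d$ by smaller bounds whose cost is comparable to the optimum. Let $\eta$ be the constant for $(V,m,\psi)$. For $v\in[1/\eta,d_i]$, let $\mu_i(v)$ be the mass of SU $i$ computed with $v$ in place of $d_i$. The modulus $\psi$ remains valid when bounds decrease.

Suppose first that we know $\Gamma$ with $\mathrm{OPT}(V,m)<\Gamma\le2\,\mathrm{OPT}(V,m)$. Let $v_i$ be the first of $1/\eta,2/\eta,4/\eta,\dots$ such that
$$2v_i\ge d_i\qquad\text{or}\qquad h_i(v_i)\ge2\Gamma\mu_i(v_i)/\eta .$$
Put $d_i'=\min\{d_i,2v_i\}$. Take any benchmark of cost at most $\Gamma$, with delays $w_i$ and slot fractions $x_i$.

*The new bounds have small cost.* If $v_i=1/\eta$, then $h_i(d_i')\le(2/\eta)^ph_i(w_i)$, because $w_i\ge1$. Otherwise $v=v_i/2$ fails both tests, and $h_i(d_i')\le4^ph_i(v)$. If $w_i>v$, then $h_i(v)\le h_i(w_i)$. If $w_i\le v$, then Lemma 1 gives $h_i(v)<16\Gamma x_i/\eta$. Summing,
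$$\sum_ih_i(d_i')\le c\,\Gamma,\qquad c=(2/\eta)^p(1+16/\eta).$$

*The new bounds lose nothing.* Let $\mathcal E$ be the set of SUs with $2v_i<d_i$ and $w_i>v_i$. They satisfy the second test, so
$$\sum_{\mathcal E}\mu_i(v_i)\le\frac{\eta}{2\Gamma}\sum_ih_i(w_i)\le\frac\eta2 .$$
They are therefore light for the bounds $v_i$. Serve them by the batch rule in the type-1 slots, which the benchmark leaves unused. As for the middle SUs in Appendix C, their delays are at most $3\epsilon v_i\le v_i$. Serve the other SUs as the benchmark does, running it on virtual copies of the queues in $\mathcal E$. The resulting policy is $2m$-silent, has delays at most $(1-1/V)d_i'$, and costs no more than the benchmark.

Apply Theorem 1 with bounds $d'$ and parameters $\lceil2cV\rceil$ and $2m$. It yields
$$\sum_ih_i(\hat w_i)\le\mathrm{OPT}(V,m)+\frac{\Gamma}{2V}\le(1+1/V)\,\mathrm{OPT}(V,m).$$

To find $\Gamma$, try all $O(p\log(2d_{\max}))$ powers of two between $\sum_ih_i(1)$ and $2C$, dividing $\zeta$ among the runs. Keep the output with the least $\sum_ih_i(\hat w_i)$. By Theorem 1(a), its delay bounds are valid even if it came from a wrong guess. ∎

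## Appendix H: Proof of Theorem 3

By Theorem 1, it suffices to show that $\mathrm{OPT}(V,2^V)\le\mathrm{OPT}+O(1/V)$. In this appendix, $c$ denotes positive numbers that depend only on the instance.

*A draining rule.* A *static rule* picks an SU from the current quantiles alone, possibly at random, and offers it $\min\{R_i,n\}$ packets for a fixed cap $n$. We claim that some static rule offers each SU $i$ a mean service above $\lambda_i$.

The vectors dominated by the mean services of static rules form a convex set. If the claim fails, separating this set from $\lambda+(0,\infty)^N$ gives a nonzero $y\ge0$ with $\mathbb E\max_iy_iR_i\le y\cdot\lambda$. Under any policy, $y\cdot Q(t)$ then dominates a reflected random walk with steps $y\cdot A(t)-\max_iy_iR_i(t)$. These steps are nondegenerate and have nonnegative mean. So $\mathbb E[y\cdot Q(t)]\to\infty$, which contradicts feasibility.

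Run such a rule from total backlog $Z$, skipping multiples of $m$, until all buffers are empty. Call this duration $\tau$. For a large fixed $m_0$ and $m\ge m_0$, every large queue has negative drift over any $m_0$ consecutive slots.

For a small fixed $\alpha'>0$, the function $\sum_ie^{\alpha'Q_i}$ thus contracts in mean by a fixed factor over $m_0$ slots, outside a finite set of states. From that set, the system empties in bounded time with probability bounded below. Both facts are uniform in $m$ and in the starting slot. The usual supermartingale argument gives $\mathbb Ee^{\tau/c}\le ce^{\alpha'Z}$, and so $\mathbb E\tau^2\le c(1+Z)^2$. The backlog never exceeds $n\tau$ while draining. Its sum over that period therefore has mean at most $c(1+Z)^2$.

*Making a policy silent.* Take a causal policy with delays $w\le d$, and let $m=2^V$. We alternate blocks of $b$ slots, each started with empty buffers, with draining periods. As in Appendix D, a block copies a window of a simulation of the given policy. The last slot of the window is uniform in $[m,T]$, with $T$ large. Real slots that are multiples of $m$ are skipped.

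A block containing a skipped slot, together with its draining period, has expected summed backlog at most $cb^2$. Such blocks occur at rate at most $1/m$, and all blocks occur at rate at most $1/b$. With $Z$ the leftover of a block without skipped slots, we get
$$\lambda_i\bar W_i\le\lambda_iw_i+\frac{c\,\mathbb E(1+Z)^2}{b}+\frac{cb^2}{m}. \tag{12}$$

Let $Q$ be the simulated total backlog in the last slot of the window, so that $\mathbb EQ\le c$. Let $A$ be the total number of arrivals in the block, and let $\lambda_\Sigma=\sum_i\lambda_i$. Then
$$Z\le\min\{Q,A\}\le\min\{Q,2\lambda_\Sigma b\}+(A-2\lambda_\Sigma b)^+ .$$
The last term has second moment at most $c$, uniformly in $b$. As in (11), the sum of $\min\{Q,2\lambda_\Sigma b\}^2/b$ over powers of two $b$ is at most $8\lambda_\Sigma Q$.

The interval $[m^{1/6},m^{1/3}]$ contains at least $V/6-1$ powers of two. For large $V$, one of them has $\mathbb E(1+Z)^2/b\le c/V$. By (12), this gives an $m$-silent policy with delays at most $w_i+c/V$, where $c$ does not depend on $w$.

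*Restoring the slack.* By assumption, some policy has delays at most $(1-\delta)d_i$ for some $\delta>0$. Apply the construction to that policy and to an arbitrary feasible policy with delays $w$. At time zero, choose the former with probability $s=(c+1)/(\delta V)$, which is at most one for large $V$. Since $d_i\ge1$, the mixture has delays at most
$$(1-s)w_i+s(1-\delta)d_i+\frac cV\le(1-s)w_i+sd_i-\frac{d_i}V .$$
It is therefore a benchmark. By convexity, its cost is at most $\sum_ih_i(w_i)+sC$. Taking the infimum over feasible $w$ completes the proof. ∎
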